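\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1.25in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\LQRE}{\mathrm{LQRE}}

\title{A Short Proof of the Characterization of\\ Statistic Response Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sandomirskiy, Sung, Tamuz, and Wincelberg showed that if a solution concept for finite games is anonymous, is distribution-monotone, and permits bracketing, then players best respond or logit respond to a single monotone additive statistic of their payoffs. We give a short, self-contained proof, using one auxiliary game and the Markov--Kakutani fixed point theorem. The proof also applies to solution concepts that satisfy these axioms and are defined only on zero-sum games, or only on symmetric games.
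\end{abstract}

\section{Introduction}

Imagine that a player is offered a dollar with no strings attached. She may always take it, or she may sometimes leave it on the table. This seems to say little about how she plays games. But suppose that she can handle several games at once by treating each separately, and that she never favors an action whose payoff is stochastically dominated. Then many copies of any game can be set against many copies of the offer, and her odds of taking the dollar constrain her behavior everywhere.

These two assumptions are the \emph{bracketing} and \emph{distribution-monotonicity} axioms of \citet*{sstw}, henceforth SSTW. Their main theorem states that an anonymous solution concept satisfying both is a refinement of a \emph{statistic response equilibrium}. That is, there is one monotone additive statistic $\Phi$ by which players evaluate payoff lotteries in all games, and either they always best respond to $\Phi$ or they always logit respond to it. We give a short proof of this theorem, with the same hypotheses and conclusion (Theorem~\ref{th_main}).

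The original proof measures $\Phi$ one lottery at a time, by building games in which a player must choose between that lottery and a sure, or almost sure, amount. This is delicate, because the lottery has to be generated by an opponent whose behavior is not yet understood. Our starting point is that the theorem does not require this measurement. It is enough to show that the choices players make, among whichever lotteries they happen to face, are consistent with some statistic.

The proof has two steps. First, we use the offer of a dollar to bound the odds between two actions when one beats the other by a sure margin (Lemma~\ref{lm_odds}). Second, we show that a ranking of lotteries that is closed under independent sums and never accepts a sure loss is respected by a monotone additive statistic (Proposition~\ref{pr_stat}). The best response and logit cases both follow from these two facts in a few lines.

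Since the offer of a dollar is the only game we construct, the proof also works for solution concepts defined only on zero-sum games, or only on symmetric games (Corollary~\ref{cor_domains}). SSTW leave these domains for future research.

\subsection{Related literature}

To our knowledge, the only earlier proof is that of SSTW (Theorem~2 and Appendices B and D--F of the July 2026 version). It begins with an ordinal dichotomy, proved using a variant of matching pennies and a theorem of \citet{aubrun} on stochastic dominance between sums of many independent copies of two lotteries. Each side of the dichotomy has its own family of test games. In the best response case these are card-shuffling games, and $\Phi$ is a limit of approximate certainty equivalents. The statistic is first obtained for lotteries with rational probabilities, and is then extended using the Aubrun--Nechita theorem again and the representation theorem of \citet*{mpst}. Our proof needs none of these steps, and neither of these two theorems.

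We do keep one idea of SSTW, that of composing many copies of a game with a choice between two sure payoffs. Lemma~\ref{lm_odds} is a quantitative form of the argument in their Claim~1 and in the proof of their Theorem~1, which builds on their work on single-agent choice \citep{sstw_choice}. Viewing logit choice \citep{mckelvey} as optimization after a logarithmic adjustment of payoffs is also standard; see, e.g., \citet*{fis}.

Proposition~\ref{pr_stat} is a separation result of a familiar kind. Its hypothesis resembles the coherence condition of \citet{definetti}. Its closest relatives are the existence of states on ordered abelian groups \citep{goodearl} and the duality for ordered commutative monoids of \citet[Theorem~6.18]{fritz}. We prove it directly, using the fixed point theorem of \citet{markov} and \citet{kakutani}. This is a version of the known device of averaging the increments of a function to make it additive \citep{pelczynski,szekelyhidi}. Our contribution is the reduction of the theorem of SSTW to such a statement.

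\section{Games and Axioms}\label{sec_model}

The model is that of SSTW. There are $n\geq 2$ players. A game $G=(A,u)$ consists of finite action sets $A_i$, with $A=\prod_i A_i$, and payoffs $u_i\colon A\to\R$. A \emph{solution concept} $S$ selects a nonempty set $S(G)$ of mixed strategy profiles in each game $G$. It is a \emph{refinement} of $S'$ if $S(G)\subseteq S'(G)$ for every $G$.

A \emph{lottery} is a compactly supported probability distribution on $\R$, and $\Delta$ is the set of lotteries. We identify a real number with the point mass at it. We write $X+Y$ for the distribution of the sum of independent draws from $X$ and $Y$, and $X^m$ for the sum of $m$ independent copies of $X$. First-order stochastic dominance is denoted by $X\succeq Y$, and $X\succ Y$ means that in addition $X\neq Y$. We use only its elementary properties: it is a partial order, it is preserved when the same lottery is added to both sides, $\max X\succeq X\succeq\min X$, and $X+c\succ X$ for $c>0$.

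Given a profile $p$, let $u_i(a,p_{-i})$ be the lottery that player~$i$ obtains from action $a\in A_i$ when the others follow $p$.

\begin{definition}
$S$ satisfies \emph{distribution-monotonicity} if $u_i(a,p_{-i})\succ u_i(b,p_{-i})$ implies $p_i(a)\geq p_i(b)$, for all $G=(A,u)$, $p\in S(G)$, players $i$, and $a,b\in A_i$.
\end{definition}

The \emph{composite} $G\otimes H$ of $G=(A,u)$ and $H=(B,v)$ has action sets $A_i\times B_i$, and pays each player the sum of her payoffs in $G$ and $H$. Profiles $p$ in $G$ and $q$ in $H$ combine into the profile $p\times q$, under which player~$i$ chooses $(a,b)$ with probability $p_i(a)q_i(b)$.

\begin{definition}
$S$ permits \emph{bracketing} if $p\times q\in S(G\otimes H)$ whenever $p\in S(G)$ and $q\in S(H)$.
\end{definition}

For a permutation $\pi$ of the players, let $G_\pi$ and $p_\pi$ be the game and the profile in which each player~$i$ takes over the role that $\pi(i)$ has in $G$ and $p$.

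\begin{definition}
$S$ satisfies \emph{anonymity} if $p_\pi\in S(G_\pi)$ for all $G$, $p\in S(G)$, and $\pi$.
\end{definition}

\section{Sure Gains and Choice Probabilities}\label{sec_odds}

Fix a solution concept $S$ that satisfies the three axioms. A \emph{comparison} is a quadruple
\[
(X,Y,x,y)=\big(u_i(a,p_{-i}),\ u_i(b,p_{-i}),\ p_i(a),\ p_i(b)\big),
\]
where $G=(A,u)$ is a game, $p\in S(G)$, $i$ is a player, and $a,b\in A_i$. It records what two actions yield and how often they are played. The axioms enter the proof only through the following properties.
\begin{enumerate}
\item[(C1)] If $(X,Y,x,y)$ is a comparison, then so is $(Y,X,y,x)$.
\item[(C2)] If $(X,Y,x,y)$ is a comparison and $X\succ Y$, then $x\geq y$.
\item[(C3)] If $(X,Y,x,y)$ and $(X',Y',x',y')$ are comparisons, then so is
\[
(X+X',\ Y+Y',\ xx',\ yy').
\]
\end{enumerate}
The first is immediate and the second is distribution-monotonicity. For the third, anonymity lets us assume that both comparisons belong to player~1. Say they come from actions $a,b$ under $p\in S(G)$ and actions $a',b'$ under $q\in S(H)$. By bracketing, $p\times q\in S(G\otimes H)$. Under this profile, play in $G$ is independent of play in $H$, so the actions $(a,a')$ and $(b,b')$ give the required comparison.

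Call a game a \emph{dollar game} if player~1 has exactly two actions, which pay her $1$ and $0$ whatever the others do. Fix one such game and one of its solutions. They give a comparison $(1,0,\alpha,\beta)$ with $\alpha+\beta=1$. By (C2) we have $\alpha\geq\beta$, and so we can define
\[
\lambda=\log(\alpha/\beta)\in[0,\infty].
\]
The next lemma shows that $\lambda$ converts sure payoff differences into bounds on log-odds, in every game. Note that the margin $c$ may be negative.

\begin{lemma}\label{lm_odds}
Let $(X,Y,x,y)$ be a comparison with $x>0$, and let $c\in\R$ satisfy $Y\succeq X+c$. If $\lambda=\infty$, then $c\leq 0$. If $\lambda<\infty$, then $y\geq\ee^{\lambda c}x$.
\end{lemma}

\begin{proof}
Take integers $m\geq1$ and $j,k\geq0$ with $k-j<mc$. Using (C1) and (C3), combine $m$ copies of $(Y,X,y,x)$, $j$ copies of $(1,0,\alpha,\beta)$, and $k$ copies of $(0,1,\beta,\alpha)$. The lotteries in the resulting comparison are $Y^m+j$ and $X^m+k$, and
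\[
Y^m+j\ \succeq\ X^m+mc+j\ \succ\ X^m+k.
\]
Hence (C2) gives
\begin{equation}\label{eq_odds}
y^m\alpha^j\beta^k\ \geq\ x^m\beta^j\alpha^k.
\end{equation}
Suppose $\lambda=\infty$, so that $\alpha=1$ and $\beta=0$. If $c>0$, we may take $j=0$, $k=1$, and $m>1/c$. Then \eqref{eq_odds} reads $0\geq x^m$, a contradiction.

Suppose $\lambda<\infty$. Then \eqref{eq_odds} reads $y\geq\ee^{\lambda(k-j)/m}x$. The fraction $(k-j)/m$ can be any rational number below $c$, and letting it tend to $c$ finishes the proof.
\end{proof}

For intuition, suppose that (C2) held whenever $\E[X]>\E[Y]$, as it does under the expectation-monotonicity axiom of SSTW. The same proof would then apply with $c=\E[Y]-\E[X]$. For $\lambda=\infty$ it would say that played actions maximize expected payoff. For $\lambda<\infty$, applying it in both directions would give the logit formula. This recovers Theorem~1 of SSTW. Under distribution-monotonicity alone, we still have to find a statistic to take the place of the expectation.

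\section{Revealed Preference and Statistic Response Equilibria}\label{sec_sre}

\begin{definition}
A \emph{monotone additive statistic} is a map $\Phi\colon\Delta\to\R$ such that $\Phi[c]=c$ for all $c\in\R$, $\Phi[X+Y]=\Phi[X]+\Phi[Y]$ for all $X,Y$, and $\Phi[X]\geq\Phi[Y]$ whenever $X\succeq Y$.
\end{definition}

SSTW ask only that $\Phi$ be defined on finitely supported lotteries, which are the ones that arise in games. A statistic in our sense restricts to one in theirs.

\begin{definition}
Let $\Phi$ be a monotone additive statistic and $G=(A,u)$ a game. The set $\Nash_\Phi(G)$ consists of the profiles $p$ in which each player~$i$ puts positive probability only on maximizers of $a\mapsto\Phi[u_i(a,p_{-i})]$. For $\lambda\in[0,\infty)$, the set $\LQRE_{\lambda\Phi}(G)$ consists of the profiles $p$ such that, for each player~$i$,
\[
p_i(a)\propto\exp\big(\lambda\Phi[u_i(a,p_{-i})]\big).
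\]
A \emph{statistic response equilibrium} (SRE) is a solution concept of the form $\Nash_\Phi$ or $\LQRE_{\lambda\Phi}$.
\end{definition}

\begin{theorem}[SSTW, Theorem~2]\label{th_main}
Every solution concept that satisfies distribution-monotonicity and anonymity and permits bracketing is a refinement of an SRE.
\end{theorem}

The statistic comes from the following result, which makes no reference to games. Think of $(X,Y)\in\cR$ as saying that $X$ has been revealed to be at least as good as $Y$.

\begin{proposition}\label{pr_stat}
Let $\cR$ be a nonempty set of pairs of lotteries such that
\begin{enumerate}
\item[\textup{(R1)}] if $(X,Y)\in\cR$ and $(X',Y')\in\cR$, then $(X+X',Y+Y')\in\cR$;
\item[\textup{(R2)}] if $(X,Y)\in\cR$ and $Y\succeq X+c$, then $c\leq0$.
\end{enumerate}
Then there is a monotone additive statistic $\Phi$ with $\Phi[X]\geq\Phi[Y]$ for all $(X,Y)\in\cR$.
\end{proposition}

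Condition (R2) rules out accepting a sure loss, and is clearly necessary. The relation $\cR$ need not be complete or continuous, and no particular lottery has to appear in it. This is why we never have to make an opponent generate a prescribed lottery.

Proposition~\ref{pr_stat} is proved in Appendix~\ref{ap_stat}. The idea is as follows. If adding $Z$ to a worse lottery makes it beat a better one by a sure margin $c$, then $Z$ should be worth at least $c$. The best such lower bound is a monotone valuation that respects $\cR$, even in the presence of background risk, but it need not be additive. Now if $F$ is any valuation with these properties and $W$ is a lottery, then $Z\mapsto F[Z+W]-F[W]$ is another. These operations commute, so they have a common fixed point, and being fixed by all of them is the same as being additive.

Theorem~\ref{th_main} is deduced in Appendix~\ref{ap_main}. When $\lambda=\infty$, we declare a played action to be at least as good as each of its alternatives. When $0<\lambda<\infty$, we subtract $\frac1\lambda\log p_i(a)$ from the payoff of each action $a$, and declare all of the player's actions equally good. In both cases (R1) follows from (C3), and (R2) from Lemma~\ref{lm_odds}. When $\lambda=0$, the lemma alone shows that players mix uniformly.

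Apart from one dollar game, the argument only forms composites and permutations of games it is given. It therefore also proves the following.

\begin{corollary}\label{cor_domains}
Let $\cG$ be a class of games that contains a dollar game and is closed under composition and permutations of players. Let $S$ be a solution concept defined on $\cG$ that satisfies the three axioms there. Then there is a monotone additive statistic $\Phi$ such that either $S(G)\subseteq\Nash_\Phi(G)$ for all $G\in\cG$, or there is $\lambda\in[0,\infty)$ with $S(G)\subseteq\LQRE_{\lambda\Phi}(G)$ for all $G\in\cG$.
\end{corollary}

The zero-sum games form such a class: let player~2 pay the dollar. So do the symmetric games: offer every player a dollar of her own.

\section{Conclusion}

The characterization of statistic response equilibria rests on one inequality for choice probabilities and one compactness argument. The price of this brevity is that $\Phi$ is obtained as a fixed point. The test games of SSTW give information beyond the statement of the theorem, since they show how to elicit $\Phi$ from behavior.

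The form of $\Phi$ plays no role in our proof, but it is known. \citet*{mpst} show that every monotone additive statistic on $\Delta$ is an average of the statistics $\frac1t\log\E[\ee^{tX}]$ with respect to a probability measure on $t\in[-\infty,\infty]$, where $t=-\infty,0,\infty$ give the minimum, mean, and maximum. Since our $\Phi$ is defined on all of $\Delta$, their theorem applies to it directly.

SSTW also propose a weaker bracketing axiom, which allows play to be correlated across the components of a composite game. Probabilities then need not multiply, so (C3) is unavailable. Our argument does not settle their conjecture about that axiom.

\appendix

\section{Proof of Proposition~\ref{pr_stat}}\label{ap_stat}

Give $\R^\Delta$ the topology of pointwise convergence. We use the Markov--Kakutani theorem in the following form: \emph{a commuting family of continuous affine maps from a nonempty compact convex subset of $\R^\Delta$ to itself has a common fixed point.}\footnote{For completeness, here is the standard proof. Let $T$ be one of the maps and $F$ a point of the set. The averages $F_m=\frac1m\sum_{k=0}^{m-1}T^kF$ lie in the set. They satisfy $TF_m-F_m=\frac1m(T^mF-F)\to0$, because the set is bounded in each coordinate. So any cluster point of $(F_m)$ is fixed by $T$. The fixed points of $T$ thus form a nonempty compact convex set, which the other maps preserve because they commute with $T$. By induction, any finitely many of the maps have a common fixed point, and by compactness all of them do.}

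\begin{proof}[Proof of Proposition~\ref{pr_stat}]
Let $\cF$ be the set of functions $F\colon\Delta\to\R$ such that
\begin{enumerate}
\item[(a)] $F[0]=0$, and $F[Z+c]=F[Z]+c$ for all $Z\in\Delta$ and $c\in\R$;
\item[(b)] $F[Z]\geq F[Z']$ whenever $Z\succeq Z'$;
\item[(c)] $F[X+Z]\geq F[Y+Z]$ for all $(X,Y)\in\cR$ and $Z\in\Delta$.
\end{enumerate}
These conditions define a closed convex subset of $\R^\Delta$. By (a) and (b), it lies in $\prod_{Z\in\Delta}[\min Z,\max Z]$, so it is compact by Tychonoff's theorem.

To see that $\cF$ is nonempty, define
\[
V[Z]=\sup\big\{c\in\R \ \big\vert\ Z+Y\succeq X+c\ \text{ for some }(X,Y)\in\cR\big\}.
\]
The set on the right contains $\min Z+\min Y-\max X$ for any $(X,Y)\in\cR$. It is bounded above by $\max Z$, because $Z+Y\succeq X+c$ implies $Y\succeq X+(c-\max Z)$, and (R2) applies. So $V$ is finite. It is clear from the definition that $V$ satisfies (b) and that $V[Z+c]=V[Z]+c$. For (c), let $(X,Y)\in\cR$, and suppose that $(Y+Z)+Y'\succeq X'+c$ for some $(X',Y')\in\cR$. Adding $X$ to both sides gives
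\[
(X+Z)+(Y+Y')\ \succeq\ (X+X')+c,
\]
so $V[X+Z]\geq c$ by (R1). Taking the supremum over such $c$ gives $V[X+Z]\geq V[Y+Z]$. Hence $V-V[0]\in\cF$.

For each lottery $W$, define a continuous linear map $T_W$ on $\R^\Delta$ by
\[
(T_WF)[Z]=F[Z+W]-F[W].
\]
It maps $\cF$ into itself. Indeed, $(T_WF)[0]=0$, and the remaining conditions for $T_WF$ follow from those for $F$, with $Z+W$ and $Z'+W$ in place of $Z$ and $Z'$. The maps commute, since
\[
(T_WT_{W'}F)[Z]=F[Z+W+W']-F[W+W']
\]
is symmetric in $W$ and $W'$. They therefore have a common fixed point $\Phi\in\cF$, which means that
\[
\Phi[Z+W]=\Phi[Z]+\Phi[W]\qquad\text{for all }Z,W\in\Delta.
\]
Together with (a) and (b), this shows that $\Phi$ is a monotone additive statistic. Condition (c) with $Z=0$ gives $\Phi[X]\geq\Phi[Y]$ for all $(X,Y)\in\cR$.
\end{proof}

\section{Proof of Theorem~\ref{th_main}}\label{ap_main}

\begin{proof}[Proof of Theorem~\ref{th_main}]
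Let $S$ satisfy the three axioms, and define comparisons and $\lambda$ as in \S\ref{sec_odds}.

Suppose first that $\lambda=\infty$. Let
\[
\cR=\big\{(X,Y)\ \big\vert\ (X,Y,x,y)\text{ is a comparison with }x>0\big\}.
\]
This set contains $(1,0)$. It satisfies (R1) by (C3), and (R2) by Lemma~\ref{lm_odds}. Proposition~\ref{pr_stat} yields a monotone additive statistic $\Phi$ under which, in every solution of every game, each played action is at least as good as each alternative. That is, $S(G)\subseteq\Nash_\Phi(G)$ for all $G$.

Suppose now that $\lambda<\infty$. For a comparison $(X,Y,x,y)$ with $x>0$, Lemma~\ref{lm_odds} applies with $c=\min Y-\max X$, and gives $y\geq\ee^{\lambda c}x>0$. Since each player plays some action with positive probability, she plays all of them with positive probability. If $\lambda=0$, the same inequality gives $y\geq x$ in every comparison, and so $y=x$ by (C1). Players then always mix uniformly, and $S(G)\subseteq\LQRE_{\lambda\Phi}(G)$ with $\Phi=\E$.

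It remains to consider $0<\lambda<\infty$. Let
\[
\cR=\Big\{\big(X-\tfrac1\lambda\log x,\ \ Y-\tfrac1\lambda\log y\big)\ \Big\vert\ (X,Y,x,y)\text{ is a comparison}\Big\}.
\]
This set is nonempty, and satisfies (R1) by (C3). To check (R2), suppose that a comparison satisfies $Y-\frac1\lambda\log y\succeq X-\frac1\lambda\log x+c$. Then $Y\succeq X+c+\frac1\lambda\log\frac yx$, and Lemma~\ref{lm_odds} gives
\[
y\ \geq\ \ee^{\lambda c}\cdot\frac yx\cdot x\ =\ \ee^{\lambda c}y,
\]
so $c\leq0$. Proposition~\ref{pr_stat} thus yields a monotone additive statistic $\Phi$ with
\[
\Phi[X]-\tfrac1\lambda\log x\ \geq\ \Phi[Y]-\tfrac1\lambda\log y
\]
for every comparison. By (C1) the reverse inequality holds too. Hence $x/y=\ee^{\lambda\Phi[X]}/\ee^{\lambda\Phi[Y]}$ in every comparison, which says that $S(G)\subseteq\LQRE_{\lambda\Phi}(G)$ for all $G$.

In each case the correspondence containing $S$ has nonempty values, because $S$ does. It is therefore a solution concept, and so an SRE.
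\end{proof}

\end{document}
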